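\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\dotp}[1]{\langle #1\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\minimize}{minimize}

\title{Trimmed Estimation with Exact Weights\\ at the Optimal Gradient Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trimmed estimation fits a model to $n$ examples while discarding the $k$ that fit worst. For a general nonconvex formulation with weights on the examples, the SMART algorithm of Aravkin and Davis reaches $\varepsilon$-accuracy with $O(n+n^{2/3}/\varepsilon)$ gradient evaluations, but its weights need not discard the worst examples. Under the same assumptions on the problem, we reach $\varepsilon$-accuracy with \emph{exactly optimal} weights using $O(n+n^{1/2}/\varepsilon)$ gradient evaluations. The method uses function values to keep a table of gradients accurate for all weight vectors at once. We prove that its gradient count is optimal, for any dimension-free budget of function values. A second method improves SMART's rate to $O(n+n^{1/2}/\varepsilon)$ in SMART's own criterion, with $O(n+1/\varepsilon)$ function values. When values and gradients are counted together, this method is optimal at every accuracy of the weights. For exact weights and $1\le k\le n/2$, the total cost is $\Theta(n+\sqrt{nk}/\varepsilon)$.
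\end{abstract}

\section{Introduction}

A small share of corrupted observations can ruin a fitted model. They are hard to screen out in advance, because it takes a good model to recognize them. Trimming, which goes back to Rousseeuw~\cite{R84}, does the fitting and the screening together. Given losses $f_1,\ldots,f_n$ and a number $k=n-h$ of examples to discard, it solves
\begin{equation}\label{eq:trim}
\minimize_x\ \frac1n\sum_{i=1}^h f_{i:n}(x),
\end{equation}
where $f_{1:n}(x)\le\cdots\le f_{n:n}(x)$ are the sorted losses. Aravkin and Davis~\cite{AD} placed~\eqref{eq:trim} in the larger class
\begin{equation}\label{eq:gen}
\minimize_{w\in\RR^n,\ x\in\cH}\ F(w,x):=\frac1n\sum_{i=1}^n w_if_i(x)+r_1(w)+r_2(x),
\end{equation}
in which the losses and both regularizers may be nonconvex. Problem~\eqref{eq:trim} is the case where $r_2=0$ and $r_1$ is the indicator of the capped simplex $\{w\in[0,1]^n:\sum_iw_i=h\}$.

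Alternating methods, such as FAST-LTS~\cite{RV} and PALM~\cite{BST}, pass over the data at every iteration. Those based on gradient steps use $O(n/\varepsilon)$ evaluations to bring a squared stationarity measure below $\varepsilon$. The main theorem of~\cite{AD} shows that a variance-reduced method, SMART, needs only $O(n+n^{2/3}/\varepsilon)$ gradients.

For fixed weights, the exponent $2/3$ has since been lowered to $1/2$ by recursive gradient estimators~\cite{SARAH,SPIDER,PAGE}, also with a nonconvex regularizer~\cite{XJY}. Peng, Tang and Jia~\cite{PTJ} proved that $1/2$ is optimal for individually smooth losses. Two lines of work carry this rate to problems like~\eqref{eq:gen}, each at a price. SPRING~\cite{SPRING} needs a Lipschitz constant for the gradient of $(w,x)\mapsto w_if_i(x)$ along the iterates, which the smoothness of $f_i$ does not provide. DCA-PAGE~\cite{DCA} treats differences of convex functions and takes a subgradient of the concave part at each iteration. In~\eqref{eq:trim} that part comes from the $k$ largest losses, so each subgradient costs $n$ values and $k$ gradients. When a fixed fraction of the data is trimmed, we are back to $O(n/\varepsilon)$.

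SMART is cheaper because it rarely updates the weights, and its criterion asks little of them. It asks that a proximal step in $w$, divided by the stepsize $\tau$, have squared length at most $\varepsilon$. In~\eqref{eq:trim}, every feasible $w$ passes this test once $\varepsilon\ge2k/\tau^2$, and $\tau$ is proportional to $n$ in~\cite[Corollary~1]{AD}. This leaves a question:
\begin{quote}
what does it cost to find a nearly stationary model whose discarded examples really are the $k$ worst?
\end{quote}

\subsection{Contributions}

\paragraph{Exact Weights with Rates that Scale with $n^{1/2}$.}
Our main result is Theorem~\ref{thm:exact}. For the whole class~\eqref{eq:gen},
\begin{quote}
$O(n+n^{1/2}/\varepsilon)$ gradient evaluations suffice to find a point that is $\varepsilon$-stationary in $x$ and globally optimal in $w$.
\end{quote}
The obstacle is that the weights depend on the iterates, and hence on the samples inside a recursive estimator. We remove it with an estimator whose error is small for all weights simultaneously. The method uses $O(n+n^{3/2}\log(n)/\varepsilon)$ function values, whatever the dimension.

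\paragraph{Fewer Evaluations in Total.}
When function values are not cheap, a second method applies. Theorem~\ref{thm:total} gives it the three kinds of guarantee in~\cite[Theorem~1]{AD}, with batches of size $n^{1/2}$ in place of $n^{2/3}$. In SMART's criterion it saves a factor $n^{1/6}$ in gradients and, after one initial pass, uses the same order of function values (Corollary~\ref{cor:smart}). For exact weights in~\eqref{eq:trim}, it uses $O(n+\sqrt{n(k+1)}/\varepsilon)$ evaluations in total (Corollary~\ref{cor:total}).

\paragraph{Matching Lower Bounds.}
Theorem~\ref{thm:lower} shows that no randomized algorithm improves the gradient count of the first method or the total count of the second by more than a constant factor. This holds already for~\eqref{eq:trim}, for every $k\le n/2$ and every accuracy of the weights.

\paragraph{Organization.}
Section~\ref{sec:alg} describes the methods and the ideas they borrow. Section~\ref{sec:theory} states the guarantees, which are proved in the appendices.

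\subsection{Notation}

We keep the assumptions of~\cite{AD}. The space $\cH$ is Euclidean, each $\nabla f_i$ is $L$-Lipschitz, $r_1$ and $r_2$ are proper and lower semicontinuous, and $F$ has a minimizer. There are $B_i>0$ with $|w_i|\le B_i$ for all $w\in\cW:=\dom r_1$. We take $n\ge2$ and set
\[
\bar B=\frac1n\sum_iB_i,\qquad \Lambda=L\bar B,\qquad \theta=\sup_{w,w'\in\cW}\frac{\|w-w'\|_1}{n\bar B}\in[0,2].
\]
For~\eqref{eq:trim} with $k\le n/2$ we have $\Lambda=L$ and $\theta=2k/n$. To \emph{sample an index} is to draw $i$ with probability $B_i/(n\bar B)$, independently of the past.

Let $G(w,x)=\frac1n\sum_iw_if_i(x)$, and let $\nabla G$ be its gradient in $x$. For $w,w'\in\cW$, the map $\nabla G(w,\cdot)$ is $\Lambda$-Lipschitz and $\nabla G(w-w',\cdot)$ is $\theta\Lambda$-Lipschitz. Because $\cW$ is bounded, $G(\cdot,x)+r_1$ has a minimizer. We fix one and call it $w(x)$. Our methods use such minimizers in place of proximal steps on $r_1$; for~\eqref{eq:trim} they are found by sorting. Given $x^0\in\dom r_2$, put
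\[
\Phi(x)=\min_wF(w,x),\qquad \Delta=\Phi(x^0)-\min F.
\]
Because $F$ is bounded below, $\prox_{\lambda r_2}$ is nonempty for $\lambda<1/\Lambda$, and we fix a selection. We measure accuracy by
\[
\res_\lambda(w,x)=\frac1{\lambda^2}\big\|x-\prox_{\lambda r_2}(x-\lambda\nabla G(w,x))\big\|^2,\qquad \gap(w,x)=F(w,x)-\Phi(x).
\]
A point is \emph{$(\varepsilon,\delta)$-stationary} if $\res_\lambda\le\varepsilon$ and $\gap\le\delta$. Its weights are \emph{exact} if $\gap=0$. The first measure is the one used for $x$ in~\cite{AD}, where the stepsize satisfies $\lambda\le1/(16\Lambda)$. If $r_2=0$, it equals $\|\nabla G(w,x)\|^2$.

\section{Algorithms}\label{sec:alg}

\subsection{Exact Weights from a Gradient Table}

\paragraph{The Table.}
Let $z_0,z_1,\ldots$ be a path with $\|z_s-z_{s-1}\|\le\eta$. We keep estimates $y_i^s$ of all the gradients $\nabla f_i(z_s)$, starting from $y_i^0=\nabla f_i(z_0)$. To \emph{advance} to $z_s$, where $1\le s<n$, we sample one index $i_s$ and evaluate
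\[
\xi_s=\big(\nabla f_{i_s}(z_s)-\nabla f_{i_s}(z_{s-1})\big)/(L\eta).
\]
Let $\ell(s)$ be the largest power of two dividing $s$, let $s'=s-\ell(s)$, and let $V=\operatorname{span}\{\xi_{s'+1},\ldots,\xi_s\}$. For every $i$ we set
\begin{equation}\label{eq:table}
y_i^s=y_i^{s'}+\nabla^Vf_i(z_s)-\nabla^Vf_i(z_{s'}),\qquad
\nabla^Vf(z):=\sum_{v}\frac{f(z+\eta v/\sqrt n)-f(z)}{\eta/\sqrt n}\,v,
\end{equation}
where $v$ runs over an orthonormal basis of $V$. Thus the sampled gradients choose a subspace, and function values measure how all $n$ gradients changed inside it. An advance costs two gradients and at most $4n\ell(s)$ function values.

\paragraph{The Method.}
Algorithm~\ref{alg:exact} alternates exact weight updates with proximal-gradient steps read from the table. The constant $C_0\ge2$ is absolute and comes from Lemma~\ref{lem:table}.

\begin{algorithm}[ht]
\caption{Exact weights for~\eqref{eq:gen}}\label{alg:exact}
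\begin{algorithmic}[1]
\State $x\gets x^0$;\quad $\gamma\gets1/(4\Lambda)$;\quad $\alpha\gets\lambda\varepsilon/16$;\quad $\eta\gets C_0^{-1}\sqrt{\alpha/(\Lambda n)}$.
\Loop
\State Start a new table: $s\gets0$, $z_0\gets x$, and $y_i^0\gets\nabla f_i(x)$ for all $i$.
\State \textbf{if} $\res_\lambda(w(x),x)\le\varepsilon$, \textbf{return} $(w(x),x)$.\label{ln:ret}
\Loop
\State $x^+\gets\prox_{\gamma r_2}\big(x-\frac\gamma n\sum_iw_i(x)y_i^s\big)$.
\State \textbf{if} $\Phi(x^+)>\Phi(x)-\alpha-\Lambda\|x^+-x\|^2$, leave the inner loop.\label{ln:rej}
\State $m\gets\lceil\|x^+-x\|/\eta\rceil$.
\State \textbf{if} $s+m\ge n$, set $x\gets x^+$ and leave the inner loop.\label{ln:full}
\State Advance the table to $z_{s+j}=x+\frac jm(x^+-x)$ for $j=1,\ldots,m$.
\State $s\gets s+m$;\quad $x\gets x^+$.
\EndLoop
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Weights from Linearized Losses}

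The second method evaluates all the losses only at an occasional anchor $z^t$. It stores their values and gradients there, the weights $u^t=w(z^t)$, and an estimate $v^t$ of $\nabla G(u^t,x^t)$. It then works with
\begin{align*}
M_t(w,x)&=G(u^t,x)+G(w-u^t,z^t)+\dotp{\nabla G(w-u^t,z^t),x-z^t}+r_1(w)+r_2(x),\\
g_t(w)&=v^t+\nabla G(w-u^t,z^t).
\end{align*}
The decrease predicted for a proximal step from $x$ along $g$ is
\[
\cD(x,g)=r_2(x)-\min_y\Big\{\dotp{g,y-x}+r_2(y)+\frac{\|y-x\|^2}{2\gamma}\Big\}\ge0.
\]
One of three rules selects the weights. None of them needs a new evaluation.
\begin{itemize}
\item \textbf{Frozen (F).} $w^t=u^t$.
\item \textbf{Tracking (T).} $w^t$ minimizes $M_t(w,x^t)$ over $w$.
\item \textbf{Joint (J).} $w^t$ minimizes $M_t(w,x^t)-\cD(x^t,g_t(w))$ over $w$.
\end{itemize}
Ties are broken deterministically. For~\eqref{eq:trim}, rule T sorts $n$ linearized losses. Rule J minimizes a concave quadratic over the capped simplex, and we know no polynomial-time way to do this for general $k$.

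\begin{algorithm}[ht]
\caption{Anchored weights for~\eqref{eq:gen}}\label{alg:total}
\begin{algorithmic}[1]
\State Choose a rule, $q\in(0,1]$ and $\gamma>0$. Set $b=\lceil\sqrt n\rceil$, $z^0=x^0$, $u^0=w(x^0)$, $v^0=\nabla G(u^0,x^0)$.
\For{$t=0,1,\ldots$}
\State Select $w^t$ and set $x^{t+1}\gets\prox_{\gamma r_2}(x^t-\gamma g_t(w^t))$.
\State With probability $q$, set $z^{t+1}\gets x^{t+1}$, $u^{t+1}\gets w(x^{t+1})$, $v^{t+1}\gets\nabla G(u^{t+1},x^{t+1})$.
\State Otherwise keep $z^t$ and $u^t$, sample a list $I$ of $b$ indices, and set
\[
v^{t+1}\gets\begin{cases}\nabla G(u^t,x^{t+1})&\text{with probability }1/b,\\
v^t+\frac1b\sum_{i\in I}\frac{\bar Bu_i^t}{B_i}\big(\nabla f_i(x^{t+1})-\nabla f_i(x^t)\big)&\text{otherwise.}\end{cases}
\]
\EndFor
\end{algorithmic}
\end{algorithm}

On average, an iteration of Algorithm~\ref{alg:total} uses $nq$ function values and at most $nq+5\sqrt n$ gradients.

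\subsection{Connection to SMART, PAGE and Column Sampling}

Algorithm~\ref{alg:total} takes its random weight updates from SMART and its estimator from PAGE~\cite{PAGE}. Rule F is a direct combination of the two. Choosing weights from stored linearizations is an idea that Carmon, Jambulapati, Jin and Sidford~\cite{CJJS} used for the maximum of convex losses. Rule J is related to the search over nearly active pieces of Pang, Razaviyayn and Alvarado~\cite{PRA}.

The table projects a matrix onto the span of sampled columns, as in randomized low-rank approximation~\cite{FKV}, and its dyadic blocks are those of binary-tree counting~\cite{DNPR}. We analyze it by adapting the PAC-Bayesian margin argument of~\cite{LS,McA}, in martingale form~\cite{Sel}.

\section{Convergence Theory}\label{sec:theory}

Table~\ref{tab} collects the rates for problem~\eqref{eq:trim}.

\begin{table}[ht]
\centering\small
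\begin{tabular}{llll}
\toprule
\textbf{Algorithm}&\textbf{Weights}&\textbf{GradEvals}&\textbf{FunEvals}\\\midrule
SMART (SAGA)~\cite{AD}&criterion of~\cite{AD}&$O(n+n^{2/3}/\varepsilon)$&$O(1/\varepsilon)$\\
Algorithm~\ref{alg:total} (F)&criterion of~\cite{AD}&$O(n+n^{1/2}/\varepsilon)$&$O(n+1/\varepsilon)$\\\midrule
Full gradients&exact&$O(n/\varepsilon)$&$O(n/\varepsilon)$\\
Algorithm~\ref{alg:exact}&exact&$O(n+n^{1/2}/\varepsilon)$&$O(n+n^{3/2}\log(n)/\varepsilon)$\\
Algorithm~\ref{alg:total} (J)&exact&$O(n+\sqrt{nk}/\varepsilon)$&$O(n+\sqrt{nk}/\varepsilon)$\\\midrule
Lower bound&any finite gap&$\Omega(n+n^{1/2}/\varepsilon)$&any dimension-free budget\\
Lower bound&exact&\multicolumn{2}{l}{$\Omega(n+\sqrt{nk}/\varepsilon)$ for the two together}\\
\bottomrule
\end{tabular}
\caption{Evaluations needed for accuracy $\varepsilon$ when $1\le k\le n/2$. The factor $L\Delta$ is suppressed.}\label{tab}
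\end{table}

\subsection{Gradient Complexity}

\begin{theorem}[Exact Weights at the Rate $n^{1/2}$]\label{thm:exact}
Let $\varepsilon>0$ and $0<\lambda\le1/(8\Lambda)$. Algorithm~\ref{alg:exact} stops almost surely, its output is $(\varepsilon,0)$-stationary, and the following hold.
\begin{enumerate}
\item \textbf{Objective Decrease.} Each move lowers $\Phi$ by at least $\lambda\varepsilon/16$.
\item \textbf{Stationary Limit Points.} Restart the algorithm from its output with tolerances tending to zero. Then every limit point of the outputs is a stationary point of $F$ with exact weights.
\item \textbf{Convergence Rate.} The expected number of gradient evaluations is
\[
O\Big(n+\frac{\sqrt n\,\Delta}{\lambda\varepsilon}\Big).
\]
On average the algorithm also uses $O(n+n^{3/2}\log(n)\Delta/(\lambda\varepsilon))$ function values and $O(1+\Delta/(\lambda\varepsilon))$ proximal steps and weight updates. All hidden constants are absolute.
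\end{enumerate}
\end{theorem}

Here \emph{stationary} means that $0$ is a Fr\'echet, and hence a limiting, subgradient of $F$. Appendix~\ref{app:exact} contains the proof.

\subsection{Total Complexity}

\begin{theorem}[Convergence with Anchored Weights]\label{thm:total}
Let $\theta'=0$ under rule F and $\theta'=\theta$ otherwise. Run Algorithm~\ref{alg:total} with $1/\gamma=(6+4\theta'/q)\Lambda$, and let $0<\lambda\le\gamma/2$. Put $\hat w^t=w^t$ under rules F and T, and $\hat w^t=w(x^t)$ under rule J.
\begin{enumerate}
\item \textbf{Objective Decrease.} $\EE\,\Phi(x^t)\le\Phi(x^0)$ for all $t$, and $F(\hat w^t,x^t)$ converges almost surely.
\item \textbf{Stationary Limit Points.} Almost surely, every limit point of $(\hat w^t,x^t)$ is a stationary point of $F$ with exact weights.
\item \textbf{Convergence Rate.} The following upper bounds hold:
\[
\begin{array}{c|ccc}
&\text{F}&\text{T}&\text{J}\\\hline
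\lambda\sum_{t\ge0}\EE\res_\lambda(\hat w^t,x^t)&8\Delta&8(1+2\theta/q)\Delta&8(1+4\theta/q^2)\Delta\\
\sum_{t\ge0}\EE\gap(\hat w^t,x^t)&\Delta/q&2\theta\Delta/q^2&0
\end{array}
\]
\end{enumerate}
\end{theorem}

The theorem and its two corollaries are proved in Appendix~\ref{app:total}. In both corollaries the output is $(\hat w^t,x^t)$ with $t$ uniform in $\{0,\ldots,T-1\}$. The first uses the criterion and the stepsizes of~\cite[Corollary~1]{AD}.

\begin{corollary}[Rate in the Criterion of SMART]\label{cor:smart}
Use rule F with $q=1/n$. Let $\lambda\le1/(12\Lambda)$, $\tau=(n-1)\lambda$ and $T=1+\lfloor12\Delta/(\lambda\varepsilon)\rfloor$. The output $(w,x)$ satisfies
\[
\EE\Big[\res_\lambda(w,x)+\frac1{\tau^2}\Big\|w-\prox_{\tau r_1}\Big(w-\frac\tau n(f_1(x),\ldots,f_n(x))\Big)\Big\|^2\Big]\le\varepsilon.
\]
The expected cost is $O(n+\sqrt n\Delta/(\lambda\varepsilon))$ gradients and $O(n+\Delta/(\lambda\varepsilon))$ function values.
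\end{corollary}

\begin{corollary}[Rate at Every Weight Accuracy]\label{cor:total}
Let $\varepsilon>0$, $\delta\ge0$, $D=1+\Lambda\delta/\varepsilon$ and $\lambda=1/(28\Lambda)$. With a suitable rule, $q$ and $T$, Algorithm~\ref{alg:total} finds an $(\varepsilon,\delta)$-stationary point with probability at least $2/3$ within
\[
O\Big(n+\frac{\Lambda\Delta}{\varepsilon}\Big(\sqrt n+n\min\Big\{\frac1D,\sqrt{\frac\theta D}\Big\}\Big)\Big)
\]
evaluations of values and gradients. Rule J is used only when $\delta<\varepsilon/\Lambda$.
\end{corollary}

\subsection{Lower Bounds}

An algorithm may ask for $f_i(x)$ or $\nabla f_i(x)$ at any $i$ and $x$, chosen from its past answers and its own randomness. It \emph{succeeds} if it outputs an $x$ such that $(w,x)$ is $(\varepsilon,\delta)$-stationary for some $w$.

\begin{theorem}[The Rates Are Optimal]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $n\ge4000$, $0\le k\le n/2$, $\delta\ge0$, and $L,\Delta,\varepsilon>0$ with $K:=L\Delta/\varepsilon\ge C$. Put $D=1+L\delta/\varepsilon$, and fix one of two budgets.
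\begin{enumerate}
\item \textbf{Gradients.} At most $c(n+\sqrt nK)$ gradients and $N$ function values, where $N$ is arbitrary.
\item \textbf{All Evaluations.} At most $c(n+K\min\{n/D,\sqrt{nk/D}\})$ evaluations in total.
\end{enumerate}
Then there are a space $\cH$ and a random instance of~\eqref{eq:trim}, with $L$-Lipschitz gradients and $\Phi(0)-\min F\le\Delta$, on which every algorithm within the budget succeeds with probability at most $1/3$.
\end{theorem}

Appendix~\ref{app:lower} contains the proof. Together, the theorems show that for $k\le n/2$ and $K\ge C$ the dimension-free complexity of~\eqref{eq:trim} is
\[
\Theta\big(n+\sqrt nK\big)\ \text{ in gradients},\qquad
\Theta\Big(n+K\Big(\sqrt n+\min\Big\{\frac nD,\sqrt{\frac{nk}D}\Big\}\Big)\Big)\ \text{ in all evaluations}.
\]
When $k=0$ and function values are charged, Part~1 is the bound of~\cite[Theorem~3.1]{PTJ}. Part~2 shows that exact weights force $\Omega(nK)$ evaluations when $k$ is proportional to $n$. A method that saves gradients in that regime, as Algorithm~\ref{alg:exact} does, must therefore use $\Omega(nK)$ function values.

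\section{Conclusion}

Exact trimming costs no more gradients than fitting an untrimmed nonconvex model, and its total cost grows like the square root of the number of discarded examples. These results count evaluations in exact arithmetic, and we make no claim about running time in practice. We leave open whether the optimal gradient count can be reached with $O(n/\varepsilon)$ function values, and whether rule J has a polynomial-time substitute.

\appendix

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\paragraph{Supporting Lemmas.}
We state four lemmas, deduce the theorem, and then prove the lemmas. The first says that a direction orthogonal to every sample carries little of the sampled distributions, even when these are chosen adaptively.

\begin{lemma}[Span of the Samples]\label{lem:span}
Let $\xi_1,\ldots,\xi_\ell$ be adapted random vectors in the unit ball of $\cH$, and let $\mu_s$ be the law of $\xi_s$ given the past. Let $\zeta\ge0$. With probability at least $1-e^{-\zeta}$, every unit vector $a$ orthogonal to $\xi_1,\ldots,\xi_\ell$ satisfies
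\[
\sum_{s=1}^\ell\int|\dotp{a,\xi}|\,d\mu_s(\xi)\le42\sqrt\ell+8\zeta.
\]
\end{lemma}

\begin{lemma}[Accuracy of the Table]\label{lem:table}
There is an absolute constant $C_0\ge2$ with the following property. Suppose that $z_s$, and whether the path continues to it, are determined by $i_1,\ldots,i_{s-1}$. Then with probability at least $1/2$,
\begin{equation}\label{eq:good}
\Big\|\frac1n\sum_iw_iy_i^s-\nabla G(w,z_s)\Big\|\le C_0\Lambda\eta\sqrt n\qquad\text{for all $w\in\cW$ and all $s<n$ on the path.}
\end{equation}
\end{lemma}

\begin{lemma}[Inexact Proximal Step]\label{lem:step}
Let $x\in\dom r_2$, $g\in\cH$, $0<2\lambda\le\gamma<1/\Lambda$ and $x^+=\prox_{\gamma r_2}(x-\gamma g)$. If $\nabla H$ is $\Lambda$-Lipschitz and $w\in\cW$, then
\begin{align}
(H+r_2)(x^+)&\le(H+r_2)(x)-\cD(x,g)+\frac{\|g-\nabla H(x)\|^2}{2\Lambda}+\Big(\Lambda-\frac1{2\gamma}\Big)\|x^+-x\|^2,\label{eq:desc}\\
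\frac\lambda8\res_\lambda(w,x)&\le\cD(x,g)+2\lambda\|g-\nabla G(w,x)\|^2.\label{eq:res}
\end{align}
\end{lemma}

\begin{lemma}[Limit Points]\label{lem:limit}
If $(w^j,x^j)\to(\bar w,\bar x)$, $\res_\lambda(w^j,x^j)\to0$ and $\gap(w^j,x^j)\to0$, then $(\bar w,\bar x)$ is a stationary point of $F$ with exact weights.
\end{lemma}

\paragraph{Parts 1 and 2.}
Line~\ref{ln:ret} certifies the output and line~\ref{ln:rej} enforces the decrease. Part~2 follows from Lemma~\ref{lem:limit}.

\paragraph{Termination and Part 3.}
An accepted step $d=x^+-x$ lowers $\Phi$ by at least $\alpha+\Lambda\|d\|^2$, and its number of pieces is
\[
m\le1+C_0\sqrt n\sqrt{\Lambda\|d\|^2/\alpha}\le C_0\sqrt n\,\frac{\alpha+\Lambda\|d\|^2}{\alpha}.
\]
So there are at most $\Delta/\alpha$ accepted steps, and their values of $m$ sum to at most $C_0\sqrt n\Delta/\alpha$. Call a run of the inner loop an \emph{epoch}. At most $C_0\Delta/(\alpha\sqrt n)$ epochs end in line~\ref{ln:full}.

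Call an epoch \emph{good} if~\eqref{eq:good} holds for its table. In a good epoch the squared gradient error is at most $C_0^2\Lambda^2\eta^2n=\Lambda\alpha$. Apply Lemma~\ref{lem:step} with $H=G(w(x),\cdot)$. Since $\Phi(x^+)\le F(w(x),x^+)$ and $1/(2\Lambda)+2\lambda\le1/\Lambda$, we get
\[
\Phi(x^+)\le\Phi(x)-\frac\lambda8\res_\lambda(w(x),x)+\alpha-\Lambda\|d\|^2.
\]
As $\lambda\varepsilon/8=2\alpha$, a good epoch can end in line~\ref{ln:rej} only if $\res_\lambda(w(x),x)\le\varepsilon$, and then the algorithm stops at its next test. Hence there are at most $1+C_0\Delta/(\alpha\sqrt n)$ good epochs. Each epoch is good with conditional probability at least $1/2$, so the expected number of epochs is at most twice this bound. In particular, the algorithm stops almost surely.

Each table costs at most $3n$ gradients, which gives the gradient count. Since $\sum_{s\le S}\ell(s)\le S(1+\log_2S)$, the tables use $O(n\log n)$ function values per advance on average, and there are at most $C_0\sqrt n\Delta/\alpha$ advances. Each trial step needs $n$ more values, one proximal step and one weight update, and each epoch rejects at most one step. This gives the remaining counts.\qed

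\paragraph{Proofs of the Lemmas.}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
Consider the integers $j\ge1$ for which $\kappa_j:=2^j/\sqrt\ell<1$. For such $j$ and $u\in\cH$, define
\[
I_{sj}(u)=\one\{|\dotp{u,\xi_s}|>\kappa_j\},\qquad p_{sj}(u)=\mu_s\{\xi:|\dotp{u,\xi}|>\kappa_j\},\qquad S_j(u)=\sum_{s=1}^\ell\Big(\frac{p_{sj}(u)}2-I_{sj}(u)\Big).
\]
For fixed $u$, the conditional mean of $e^{-I_{sj}(u)}$ is $1-(1-1/e)p_{sj}(u)\le e^{-p_{sj}(u)/2}$. Hence $\EE e^{S_j(u)}\le1$. Let $\pi_{j,a}$ be the Gaussian law with mean $a$ and covariance $\kappa_j^2/(4j)$ times the identity. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-\zeta}$,
\[
\int e^{S_j}\,d\pi_{j,0}\le2^je^\zeta\qquad\text{for all }j.
\]
Work on this event, and let $a$ be a unit vector orthogonal to all the samples. The Donsker--Varadhan inequality, $\int S\,d\pi'\le\mathrm{KL}(\pi'\|\pi)+\log\int e^S\,d\pi$, gives
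\[
\int S_j\,d\pi_{j,a}\le2j/\kappa_j^2+j+\zeta.
\]
Let $u$ have law $\pi_{j,a}$. Then $\dotp{u,\xi_s}$ is a centered Gaussian of variance at most $\kappa_j^2/(4j)$, so $\int I_{sj}\,d\pi_{j,a}\le2e^{-2j}\le2\cdot4^{-j}$. If $|\dotp{a,\xi}|>\kappa_j$, then by symmetry $|\dotp{u,\xi}|>\kappa_j$ with probability at least $1/2$, so $\int p_{sj}\,d\pi_{j,a}\ge p_{sj}(a)/2$. Using $\kappa_j^{-2}=\ell4^{-j}>1$, we obtain
\[
\sum_sp_{sj}(a)\le4\big((2+3j)\ell4^{-j}+\zeta\big)\le20j\ell4^{-j}+4\zeta.
\]
Finally, integrate the tail of $|\dotp{a,\xi}|$ over $[0,2/\sqrt\ell]$ and the intervals $[\kappa_j,2\kappa_j]$:
\[
\sum_s\int|\dotp{a,\xi}|\,d\mu_s\le2\sqrt\ell+\sum_j\kappa_j\big(20j\ell4^{-j}+4\zeta\big)\le2\sqrt\ell+40\sqrt\ell+8\zeta.
\]
The last step uses $\sum_jj2^{-j}\le2$ and $\sum_j\kappa_j\le2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
If the path stops early, continue it by repeating its last point. Fix $1\le s<n$, with $s'$ and $V$ as in~\eqref{eq:table}. For every $w\in\cW$ and every vector $a$,
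\[
\dotp{a,\nabla G(w,z_s)-\nabla G(w,z_{s'})}\le\sum_{t=s'+1}^s\frac1n\sum_iB_i\big|\dotp{a,\nabla f_i(z_t)-\nabla f_i(z_{t-1})}\big|=\Lambda\eta\sum_{t=s'+1}^s\int|\dotp{a,\xi}|\,d\mu_t,
\]
where $\mu_t$ is the conditional law of $\xi_t$. The right side does not involve $w$. Apply Lemma~\ref{lem:span} with $\zeta=\log(2n)$ to each of the $n-1$ blocks $(s',s]$. With probability at least $1/2$, for all blocks and all $w$, the component of $\nabla G(w,z_s)-\nabla G(w,z_{s'})$ orthogonal to $V$ has norm at most $\Lambda\eta(42\sqrt{\ell(s)}+8\zeta)$.

Each difference quotient in~\eqref{eq:table} has error at most $L\eta/(2\sqrt n)$, and $\dim V\le n$. So $\nabla^Vf_i(z)$ is within $L\eta/2$ of the projection of $\nabla f_i(z)$ onto $V$. The error in~\eqref{eq:good} at $s$ therefore exceeds the error at $s'$ by at most $\Lambda\eta(42\sqrt{\ell(s)}+8\zeta+1)$. Iterating $s\mapsto s'$ removes the binary digits of $s$ one at a time, so the block lengths are distinct powers of two below $n$. The total error is at most
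\[
\Lambda\eta\Big(\frac{42\sqrt n}{1-2^{-1/2}}+(1+\log_2n)(8\log(2n)+1)\Big)\le C_0\Lambda\eta\sqrt n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $d=x^+-x$. By the definition of $\cD$, we have $r_2(x^+)=r_2(x)-\cD(x,g)-\dotp{g,d}-\|d\|^2/(2\gamma)$. Add the bound $H(x^+)\le H(x)+\dotp{\nabla H(x),d}+\Lambda\|d\|^2/2$ and apply Young's inequality to get~\eqref{eq:desc}.

Let $\bar d=\prox_{\lambda r_2}(x-\lambda\nabla G(w,x))-x$. Comparison with the point $x$ gives $r_2(x)-r_2(x+\bar d)\ge\dotp{\nabla G(w,x),\bar d}+\|\bar d\|^2/(2\lambda)$. Taking $y=x+\bar d$ in the definition of $\cD$, we find
\[
\cD(x,g)\ge\dotp{\nabla G(w,x)-g,\bar d}+\frac{\|\bar d\|^2}{4\lambda}\ge\frac{\|\bar d\|^2}{8\lambda}-2\lambda\|g-\nabla G(w,x)\|^2,
\]
which is~\eqref{eq:res}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
The proximal points that define $\res_\lambda(w^j,x^j)$ also converge to $\bar x$. Pass to the limit in their defining inequalities and in the definition of the gap, using lower semicontinuity. For all $y$ and $w$,
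\[
r_2(\bar x)\le r_2(y)+\dotp{\nabla G(\bar w,\bar x),y-\bar x}+\frac{\|y-\bar x\|^2}{2\lambda},\qquad G(\bar w,\bar x)+r_1(\bar w)\le G(w,\bar x)+r_1(w).
\]
Thus the weights are exact, and for $w\in\cW$,
\[
F(w,y)-F(\bar w,\bar x)\ge\dotp{\nabla G(w-\bar w,\bar x),y-\bar x}-\tfrac12(\Lambda+1/\lambda)\|y-\bar x\|^2.
\]
The right side is quadratic in $(w-\bar w,y-\bar x)$, so $0$ is a Fr\'echet subgradient.
\end{proof}

\section{Proof of Theorem~\ref{thm:total}}\label{app:total}

\paragraph{Notation.}
Let $\EE_t$ be expectation given everything before the random draws of iteration $t$. This information determines $x^{t+1}$. Put
\[
d_t=x^{t+1}-x^t,\qquad e_t=v^t-\nabla G(u^t,x^t),\qquad Z_t=\|x^t-z^t\|^2,\qquad Z_t^+=\|x^{t+1}-z^t\|^2.
\]
Under rule F, let $m_t=M_t(u^t,\cdot)$ and $a_t=\gap(u^t,x^{t+1})$. Under the other rules, let $m_t=\min_wM_t(w,\cdot)$ and $a_t=0$. Each rule ensures that
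\[
P_t:=m_t(x^t)-M_t(w^t,x^t)+\cD(x^t,g_t(w^t))\ge0.
\]
We have $M_t(u^t,\cdot)=F(u^t,\cdot)$. Since $\nabla G(w-w',\cdot)$ is $\theta\Lambda$-Lipschitz, all $w,w'\in\cW$ and $x\in\dom r_2$ satisfy
\begin{equation}\label{eq:model}
\big|[F(w,x)-F(w',x)]-[M_t(w,x)-M_t(w',x)]\big|\le\tfrac12\theta\Lambda\|x-z^t\|^2.
\end{equation}

\paragraph{A Supermartingale Inequality.}
We combine four bounds. First, apply~\eqref{eq:desc} to the smooth part of $M_t(w^t,\cdot)$. This is $G(u^t,\cdot)$ plus an affine function, and its gradient at $x^t$ is $g_t(w^t)-e_t$. Hence
\[
m_t(x^{t+1})\le m_t(x^t)-P_t+\frac{\|e_t\|^2}{2\Lambda}+\Big(\Lambda-\frac1{2\gamma}\Big)\|d_t\|^2.
\]
Second, $m_{t+1}(x^{t+1})$ equals $\Phi(x^{t+1})$ if the anchor moves, and $m_t(x^{t+1})$ otherwise. By~\eqref{eq:model} with $w'=u^t$,
\[
\EE_tm_{t+1}(x^{t+1})\le m_t(x^{t+1})+\tfrac12q\theta'\Lambda Z_t^+-qa_t.
\]
Third, the sampled gradient differences are independent and unbiased, and each has norm at most $\Lambda\|d_t\|$. So
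\[
\EE_t\|e_{t+1}\|^2\le(1-1/b)\|e_t\|^2+\Lambda^2\|d_t\|^2/b.
\]
Fourth, convexity of the squared norm gives $(1-q/2)Z_t^+\le Z_t+(2/q)\|d_t\|^2$. Therefore
\begin{equation}\label{eq:drift}
\EE_tZ_{t+1}=(1-q)Z_t^+\le Z_t+\frac2q\|d_t\|^2-\frac q2Z_t^+.
\end{equation}
Define $X_t=m_t(x^t)+(b/\Lambda)\|e_t\|^2+\theta'\Lambda Z_t$, and add the four bounds with weights $1$, $1$, $b/\Lambda$ and $\theta'\Lambda$. The terms in $Z_t^+$ cancel. The coefficient of $\|d_t\|^2$ is $2\Lambda+2\theta'\Lambda/q-1/(2\gamma)=-\Lambda$. We obtain
\begin{equation}\label{eq:super}
\EE_tX_{t+1}+Y_t\le X_t,\qquad Y_t:=P_t+\frac{\|e_t\|^2}{2\Lambda}+\Lambda\|d_t\|^2+qa_t.
\end{equation}
Here $X_0=\Phi(x^0)$, and $X_t\ge\Phi(x^t)$ by~\eqref{eq:model}. Summing~\eqref{eq:super} and then~\eqref{eq:drift} yields
\begin{equation}\label{eq:sums}
\sum_t\EE Y_t\le\Delta,\qquad\sum_t\EE Z_t\le\sum_t\EE Z_t^+\le\frac{4\Delta}{q^2\Lambda}.
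\end{equation}

\paragraph{Part 3.}
Under rule F the initial gap is zero and $\EE_t\gap(w^{t+1},x^{t+1})=(1-q)a_t$. Under rule T,~\eqref{eq:model} gives $\gap(w^t,x^t)\le\theta\Lambda Z_t/2$. Under rule J the gap vanishes. With~\eqref{eq:sums}, this proves the second row.

Under rules F and T we have $\cD(x^t,g_t(\hat w^t))=P_t$. Under rule J, the choice of $w^t$ and~\eqref{eq:model} give
\[
\cD(x^t,g_t(\hat w^t))\le P_t+M_t(\hat w^t,x^t)-m_t(x^t)\le P_t+\tfrac12\theta\Lambda Z_t.
\]
In all cases $\|g_t(\hat w^t)-\nabla G(\hat w^t,x^t)\|^2\le2\|e_t\|^2+2(\theta'\Lambda)^2Z_t$. The condition $\lambda\le\gamma/2$ implies $4\lambda\le1/(2\Lambda)$ and $4\lambda\theta'\Lambda\le q/2$. So~\eqref{eq:res} gives
\[
\frac\lambda8\res_\lambda(\hat w^t,x^t)\le Y_t+\tfrac12q\theta'\Lambda Z_t+\tfrac12\theta\Lambda Z_t\,\one\{\text{rule J}\}.
\]
Summing with~\eqref{eq:sums}, and using $q\le1$, proves the first row.

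\paragraph{Parts 1 and 2.}
We have $\EE\,\Phi(x^t)\le\EE X_t\le\Phi(x^0)$. The supermartingale $X_t$ is bounded below, so it converges almost surely. By~\eqref{eq:sums}, $e_t\to0$ and $Z_t\to0$ almost surely, and then~\eqref{eq:model} gives $X_t-F(\hat w^t,x^t)\to0$. By Part~3, the residual and the gap tend to zero almost surely, so Lemma~\ref{lem:limit} applies.\qed

\subsection{Proof of Corollary~\ref{cor:smart}}

If $\bar w$ is the proximal point in the statement, then $\|\bar w-w\|^2/(2\tau)\le F(w,x)-F(\bar w,x)\le\gap(w,x)$. By Part~3 of Theorem~\ref{thm:total}, the expectation is at most $(8\Delta/\lambda+2n\Delta/\tau)/T\le12\Delta/(\lambda T)\le\varepsilon$. After the initial pass, an iteration costs on average one function value and $O(\sqrt n)$ gradients.\qed

\subsection{Proof of Corollary~\ref{cor:total}}

If $\theta=0$, the gap is always zero and we use rule F with $q=1/n$. Otherwise we use
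\begin{itemize}
\item rule J with $q=\sqrt{\theta/2}$ if $D<2$;
\item rule T with $q=\sqrt{\theta/D}$ if $D\ge2$ and $\theta D\le1$;
\item rule F with $q=1/D$ if $D\ge2$ and $\theta D>1$.
\end{itemize}
In these three cases $q\le2\min\{1/D,\sqrt{\theta/D}\}$. Always $\theta'/q\le2$, so $\lambda\le\gamma/2$. The expected residuals sum to at most $72\Delta/\lambda$. The expected gaps vanish if $D<2$, and otherwise sum to at most $2D\Delta\le4\delta\Lambda\Delta/\varepsilon$.

Take $T=O(1+\Lambda\Delta/\varepsilon)$ so that the output has expected residual at most $\varepsilon/10$ and expected gap at most $\delta/10$. The expected cost, including the final weights, is $O(n+T(nq+\sqrt n))$. Stop the run if it exceeds ten times this bound. By Markov's inequality, the total failure probability is at most $3/10$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The instance is a chain of $J$ stages, in the tradition of~\cite{CDHS}. Each stage lowers the objective by $O(R)$ and can be passed only by finding a hidden unit vector, its \emph{key}, at a cost of $\Omega(n)$ queries. In Case~1 (Part~1), each retained loss holds one block of the key. In Case~2 (Part~2), the key marks the $k$ largest losses. We may assume $k\ge1$ there, since for $k=0$ Part~2 follows from Part~1. The smooth stage indicators adapt a device of~\cite{Arj}. Spreading a hidden direction over all losses in Case~1, and adding the stage costs by Markov's inequality, follow~\cite{PTJ}.

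\paragraph{Notation.}
We first work in normalized units, with gap tolerance $\delta_0\ge0$. The letter $C$ denotes absolute constants. Fix the following smooth functions.
\begin{itemize}
\item $\Gamma$ is nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
\item $\sigma$ is odd, with $0\le\sigma'\le1$, $\sigma'=1$ on $[-8,8]$, and $\sigma'=0$ outside $[-9,9]$.
\item $\psi(\xi)=\Gamma(2-128\|\xi\|^2)$. It equals $1$ if $\|\xi\|\le1/16$, and it vanishes with its gradient if $\|\xi\|\ge1/8$.
\item $\rho(p)=\int_0^p\Gamma(v)\Gamma(3R+1-v)\,dv$, where $R\ge1$. Thus $0\le\rho\le4R$, $0\le\rho'\le1$, and $\rho'=1$ on $[1,3R]$.
\end{itemize}
Fix an absolute constant $a\in(0,1/36]$ with $a/4+18a\sup\|\nabla\psi\|\le1/32$.

The variable is $x=(\xi,y_1,\ldots,y_{J-1})$ with $y_j\in\RR^d$. Draw coordinates $c_1,\ldots,c_{J-1}$ uniformly from $\{1,\ldots,d\}$, and keys $s_1,\ldots,s_J$ as described below, all independently. With $\nu(y)=\sqrt{1+\|y\|^2}$, set
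\begin{align*}
p_j&=y_{j,c_j}-\tfrac34\nu(y_j)\qquad(j<J),\\
\beta_j&=\Gamma\Big(1-\sum_{l<j}\Gamma(3-p_l/R)^2-\Gamma(p_j/R-1)^2\Big)\qquad(j\le J),\\
\varphi(x)&=\tfrac12\|\xi\|^2+\sum_{j<J}\Big[a(\nu(y_j)-1)-\rho(p_j)-2a\,\beta_j\,\psi(\xi-s_j)\,\sigma(y_{j,c_j})\Big].
\end{align*}
The last term inside $\beta_J$ is omitted. We call the term containing $\psi(\xi-s_j)$ the $j$th \emph{gate}. Below, $C_1$ is a large absolute constant.

\paragraph{The Losses in Case 1.}
Let $R=C_1\sqrt n$ and $\xi=(\xi_1,\ldots,\xi_h)\in(\RR^d)^h$. Draw independent uniform unit vectors $u_{ji}\in\RR^d$, and let $s_j=(u_{j1},\ldots,u_{jh})/\sqrt h$. Set $f_i=(n/h)\varphi+g_i$, where
\[
g_i=-\frac n{\sqrt h}\sum_{j\le J}\beta_jR\,\sigma\big(\dotp{u_{ji},\xi_i}/R\big)\quad(i\le h),\qquad g_i=U\quad(i>h),
\]
and $U>0$ is a large number chosen later. For feasible $w$, we have $F(w,\cdot)=\varphi+\frac1n\sum_iw_ig_i$. Let $w^\circ$ be the indicator vector of $\{1,\ldots,h\}$.

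\paragraph{The Losses in Case 2.}
Let $A=2048(\delta_0+4)$, $R=C_1\max\{A,\sqrt{An/k}\}$ and $\xi\in\RR^n$. Fix $k$ disjoint groups of $m=\lfloor n/k\rfloor\ge2$ indices, so that $km\ge n/2$. Let $S_j$ contain one independent uniform index from each group, and let $s_j=\one_{S_j}/\sqrt k$. Set
\[
g_i=\frac n{\sqrt k}\,\xi_i+\frac{An}k\sum_{j\le J}\one\{i\in S_j\}\beta_j,\qquad f_i=g_i+\frac nh(\varphi-\bar g).
\]
The mean $\bar g=\frac1n\sum_ig_i=\sum_i\xi_i/\sqrt k+A\sum_j\beta_j$ does not depend on the keys. For feasible $w$, the vector $\omega=(\one-w)/\sqrt k$ has $\|\omega\|\le1$, and
\begin{equation}\label{eq:case2}
F(w,x)=\varphi(x)-\dotp{\omega,\xi}-A\sum_j\beta_j\dotp{\omega,s_j}.
\end{equation}

\paragraph{Supporting Lemmas.}
Treat the output as one last function query. The \emph{counted} queries are the gradient queries in Case~1 and all queries in Case~2.

\begin{lemma}[Regularity]\label{lem:reg}
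Each $\nabla f_i$ is $L_0$-Lipschitz, for an absolute constant $L_0\ge1$. Moreover, $F$ has a minimizer and $\Phi(0)-\min F\le1+4R(J-1)$.
\end{lemma}

\begin{lemma}[Location of Stationary Points]\label{lem:loc}
If $\|\nabla G(w,x)\|\le a/8$ and $\gap(w,x)\le\delta_0$, then
\begin{equation}\label{eq:end}
p_j>3R\ \text{ for all }j<J,\qquad\text{and}\qquad\|\xi-s_J\|\le1/16.
\end{equation}
\end{lemma}

\begin{lemma}[Cost of the Chain]\label{lem:cost}
Suppose an algorithm makes at most $Q$ queries, of which at most $nJ/2000$ are counted, and let $d=32QJ$. Then its output satisfies~\eqref{eq:end} with probability at most $1/3$.
\end{lemma}

\paragraph{Parts 1 and 2.}
Let $\varepsilon_0=(a/8)^2$, $\kappa_1=L_0\varepsilon/(L\varepsilon_0)$ and $\kappa_2=(L/L_0)\sqrt{\varepsilon_0/\varepsilon}$. The losses $\kappa_1f_i(\kappa_2x)$ have $L$-Lipschitz gradients. Their $(\varepsilon,\delta)$-stationary points correspond to the $(\varepsilon_0,\delta_0)$-stationary points of the normalized instance, where $\delta_0=\delta/\kappa_1\le D$.

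Put $\Delta_0=\Delta/\kappa_1=\varepsilon_0K/L_0$, which is at least $2$ when $K$ exceeds an absolute constant. Choose
\[
J=1+\Big\lfloor\frac{\Delta_0-1}{4R}\Big\rfloor\ge\max\Big\{1,\frac{\Delta_0}{8R}\Big\}.
\]
By Lemma~\ref{lem:reg}, the scaled instance has $\Phi(0)-\min F\le\Delta$. Since $n\ge4000$, Lemmas~\ref{lem:loc} and~\ref{lem:cost} apply to algorithms that make at most $nJ/4000=\Omega(n+nK/R)$ counted queries before their output. In Case~1, $n/R=\Omega(\sqrt n)$, and $N$ affects only $Q$ and hence the dimension. In Case~2, $A=O(D)$, so $n/R=\Omega(\min\{n/D,\sqrt{nk/D}\})$.\qed

\paragraph{Proofs of the Lemmas.}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
We have $\|\nabla p_l\|\le2$ and $\|\nabla^2p_l\|\le1/\nu(y_l)$. The derivatives of $\Gamma(3-p_l/R)$ and $\Gamma(p_l/R-1)$ vanish unless $p_l\ge R$, and then $\nu(y_l)\ge R$. So these functions have gradients bounded by $C/R$ and Hessians bounded by $C/R^2$.

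Write $\beta_j=\Gamma(1-\Sigma_j)$. The squares that make up $\Sigma_j$ depend on different blocks, so $\|\nabla\Sigma_j\|^2\le C\Sigma_j/R^2$ and $\|\nabla^2\Sigma_j\|\le C/R^2$. The function $\beta_j$ and all its derivatives vanish unless $\Sigma_j<1$. Hence
\begin{equation}\label{eq:beta}
\|\nabla\beta_j\|\le C/R,\qquad\|\nabla^2\beta_j\|\le C/R^2.
\end{equation}
The condition $\Sigma_j<1$ requires $p_l>2R$ for all $l<j$ and, if $j<J$, also $p_j<2R$. \emph{So at each point at most one $j$ contributes to any sum involving $\beta_j$ or its derivatives.}

The gates are products of bounded functions with bounded derivatives, and the rest of $\varphi$ has a block-diagonal Hessian with bounded blocks. Thus $\|\nabla^2\varphi\|\le C$. By~\eqref{eq:beta}, $\|\nabla^2g_i\|$ is at most $Cn/(\sqrt hR)\le C$ in Case~1, and at most $CAn/(kR^2)\le C$ in Case~2. This proves smoothness.

Next, $\varphi(0)=0$ and $\beta_1(0)=1$. Set $A'=0$ in Case~1 and $A'=A$ in Case~2. The weights $w^\circ$ and $\one-\one_{S_1}$, respectively, show that $\Phi(0)\le-A'$. Since $|\sigma(v)|\le\min\{9,|v|\}$, in both cases
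\[
F(w,x)\ge\tfrac12\|\xi\|^2-\|\xi\|+a\sum_{j<J}(\nu(y_j)-1)-4R(J-1)-18a-A'.
\]
The right side is coercive and is at least $-1-4R(J-1)-A'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
In Case~1, let $C_*$ bound $|g_i|$ and $\|\nabla g_i\|$ for $i\le h$; it can be chosen to depend only on $n$. Let $\mu=\sum_{i>h}w_i=\sum_{i\le h}(1-w_i)$. Then
\[
\delta_0\ge F(w,x)-F(w^\circ,x)\ge\mu(U-C_*)/n,\qquad\|\nabla G(w-w^\circ,x)\|\le\mu C_*/n.
\]
Choose $U>C_*$ with $\delta_0C_*/(U-C_*)\le a/8$, and put $\tilde F=F(w^\circ,\cdot)$. In Case~2, put $\tilde F=F(w,\cdot)$. In both cases $\|\nabla\tilde F(x)\|\le a/4$.

\emph{The variable $\xi$.} Up to the gradient of a gate, $\nabla_\xi\tilde F$ equals $\xi-\omega$ with $\|\omega\|\le1$. In Case~2, $\omega$ is as in~\eqref{eq:case2}. In Case~1, its $i$th block is $h^{-1/2}\sum_j\beta_j\sigma'(\dotp{u_{ji},\xi_i}/R)u_{ji}$. By the choice of $a$, we get $\|\xi-\omega\|\le1/32$ and $\|\xi\|\le2$. We claim that
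\begin{equation}\label{eq:key}
\beta_j(x)=1\quad\Longrightarrow\quad\|\xi-s_j\|\le1/16.
\end{equation}
In Case~1, $\|\xi\|\le2$ makes every $\sigma'$ above equal to $1$, so $\omega=s_j$. In Case~2, comparing $w$ with $\one-\one_{S_j}$ in~\eqref{eq:case2} gives
\[
\delta_0\ge\dotp{s_j-\omega,\xi}+A(1-\dotp{\omega,s_j})\ge-4+\tfrac A2\|\omega-s_j\|^2,
\]
so $\|\omega-s_j\|\le1/32$. This proves~\eqref{eq:key}.

\emph{The variables $y_j$.} Suppose that some $p_j\le3R$, and take the least such $j$. Write $y=y_j$, $c=c_j$ and $\hat y=y/\nu(y)$.

Assume first that $p_j\ge1$, so that $\rho'(p_j)=1$. By~\eqref{eq:beta}, the terms of $\nabla\tilde F$ that contain some $\nabla\beta_l$ have total norm at most $C/R$ in Case~1 and $CA/R$ in Case~2. This is at most $1/8$ when $C_1$ is large. Since $\sigma'\ge0$, we get $\partial\tilde F/\partial y_c\le a-\frac14+\frac18<-a/4$, a contradiction.

Assume next that $p_j<1$. Then $\beta_j=1$ near $x$, and $\psi(\xi-s_j)=1$ by~\eqref{eq:key}. With $\mathbf e_c$ the $c$th coordinate vector,
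\[
\nabla_y\tilde F=\big(a+\tfrac34\rho'(p_j)\big)\hat y-\big(\rho'(p_j)+2a\sigma'(y_c)\big)\mathbf e_c.
\]
Its $c$th entry is at most $a\hat y_c-2a\sigma'(y_c)$. If $|y_c|\le8$, this is at most $-a$, which is impossible. So $|y_c|>8$. The other entries show that the part of $\hat y$ orthogonal to $\mathbf e_c$ has norm at most $1/4$. As $\|\hat y\|^2=1-\nu(y)^{-2}$, we get $\hat y_c^2\ge1-\frac1{64}-\frac1{16}>(7/8)^2$. If $y_c<-8$, the $c$th entry is below $-7a/8$. If $y_c>8$, then $p_j=\nu(y)(\hat y_c-3/4)>1$. Both are contradictions.

Hence $p_j>3R$ for all $j<J$. Then $\beta_J=1$, and~\eqref{eq:key} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Condition on the algorithm's randomness. Define an \emph{ideal run}, which starts in stage~$1$. In stage $j$, queries are answered from the losses in which $p_l$ is replaced by the constant $0$ for all $l\ge j$. A query with $\|\xi-s_j\|<1/8$ ends stage $j$, and the run stops when stage $J$ ends. The answers in stage $j$ involve only $(s_l,c_l)_{l\le j}$, because the replacement makes $\beta_l=0$ for $l>j$. Before the stage ends, the $j$th gate contributes nothing, so the answers do not involve $c_j$ either.

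\emph{Coupling.} Whether a query is made in stage $j$, and where, is therefore independent of $(c_l)_{l\ge j}$. For a given $y_l$, at most one value of $c_l$ makes $p_l>0$, since $2(3/4)^2>1$. So, except with probability $QJ/d=1/32$, every query in every stage $j$ has $p_l\le0$ for all $l\ge j$. The losses depend on $p_l$ only through smooth functions that are constant on $(-\infty,0]$. On this event the real and ideal runs thus agree until the ideal run stops, and~\eqref{eq:end} can hold only if the ideal run ends all $J$ stages.

Call a stage \emph{short} if it ends after at most $n/1000$ counted queries. We show below that each stage is short with probability at most $1/8$. Ending all stages within the budget requires at least $J/2$ short ones. By Markov's inequality, this has probability at most $1/4$, and $1/4+1/32<1/3$.

Fix $j$ and condition on $(s_l,c_l)_{l<j}$. Delete the $j$th gate, and let stage $j$ continue until the algorithm stops or is about to exceed $n/1000$ counted queries in it. This changes no query up to and including the one that would end the stage. It suffices to bound the probability that some query has $\|\xi-s_j\|<1/8$.

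\emph{Case 1.} A value of $f_i$ depends on $s_j$ only through $\dotp{u_{ji},\xi_i}$, and a gradient only through $u_{ji}$. Let $\Pi_i$ project onto the span of the blocks $\xi_i$ of the queries in this stage that precede its first gradient query to $f_i$, or of all its queries if there is none. Condition on the other blocks of $s_j$. Gram--Schmidt gives an orthonormal basis of this span in which each vector is determined by the inner products of $u_{ji}$ with the earlier ones. Extend the basis to length $Q$ in the same way. By rotational invariance, the $Q$ inner products are distributed as $Q$ coordinates of a uniform unit vector. Hence $\EE\|\Pi_iu_{ji}\|^2\le Q/d$.

At least $h/2$ of the indices $i\le h$ receive no gradient query. So every query satisfies
\[
\|\xi-s_j\|^2\ge\frac12-\frac1h\sum_{i\le h}\|\Pi_iu_{ji}\|^2.
\]
By Markov's inequality, the right side is below $1/4$ with probability at most $4Q/d\le1/8$.

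\emph{Case 2.} An answer about $f_i$ depends on $s_j$ only through whether $i\in S_j$. Reveal this bit after each of the at most $t=n/1000$ queries. Call a group \emph{exposed} once its member of $S_j$ has been found or more than $m/4$ of its indices have been tested. Given the revealed bits, the members of $S_j$ in different groups are independent. In an unexposed group, the member is uniform on at least $3m/4$ indices. So the expected number of exposed groups is at most $4t/(3m)+4t/m$, and more than $k/4$ groups become exposed with probability at most $22t/(km)$.

Consider a query made while at most $k/4$ groups are exposed. If some possible key lies at distance less than $1/8$ from $\xi$, fix one. Any other such key differs from it in fewer than $k/32$ groups. There are at most $(32e)^{k/32}$ choices for the set of these groups. For each choice, $s_j$ must match the fixed key in more than $23k/32$ unexposed groups, each with probability at most $\frac4{3m}=\frac2m\cdot\frac23$. The conditional probability that $\|\xi-s_j\|<1/8$ is thus at most
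\[
\frac2m(32e)^{k/32}\Big(\frac23\Big)^{23k/32}\le\frac2me^{-k/7}\le\frac6{km}.
\]
Summing over the queries, the stage is short with probability at most $28t/(km)\le56/1000<1/8$.
\end{proof}

\end{document}
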